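# The Degrees of Freedom of Three-Slice Tensors with Bounded Strassen–Ottaviani Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank of the Strassen–Ottaviani flattening was recently proposed as a model of low rank for completing $3\times m\times n$ tensors. In this paper, we determine the dimension of this model exactly, for all $m$, $n$, and all ranks $k$, over both the real and the complex numbers. For $m=n$, the leading term has three phases, which meet at $k=15n/7$ and $k=7n/3$. For $m=n$ and $k>2n$, the model has the expected determinantal codimension if and only if $3k\ge 7n-1$. The dimension gives, to within one, the number of linear measurements at which Strassen–Ottaviani rank minimization recovers a given tensor for almost every measurement map. For a generic $3\times n\times n$ tensor of CP rank $r\le n$, this number is $\frac83rn-\frac49r^2+O(n)$, whereas $r(2n+1)+1$ measurements suffice for CP rank minimization.

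**Key words.** Strassen–Ottaviani flattening, tensor recovery, determinantal variety, Harder–Narasimhan filtration

**MSC codes.** 15A69, 14M12, 16G20

## 1. Introduction.

A tensor can be recovered from incomplete data only if it is known to belong to a small set. This set is usually defined by a rank bound, and different notions of rank give different models. A basic invariant of such a model is its dimension, or number of degrees of freedom, because it governs how much data is needed. For $3\times n\times n$ tensors and $r\le n$, the model of canonical polyadic (CP) rank at most $r$ has dimension $r(2n+1)$. The model of Tucker rank at most $(3,r,r)$ has dimension $2rn+r^2$.

He, Hu, and Huang [4] proposed another model, with color images in mind. A tensor $\mathcal T$ with slices $T_1,T_2,T_3$ has the flattening

$$
\mathcal T^\wedge=\begin{bmatrix}0&T_3&-T_2\\-T_3&0&T_1\\T_2&-T_1&0\end{bmatrix}\tag{1.1}
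$$

of Strassen [13] and Ottaviani [11]. Its rank is called the Strassen–Ottaviani (SO) rank in [4]. In a suitable range of $r$, a generic tensor of CP rank $r$ has SO rank $2r$; see [4, 8] and references therein. The completion method of [4], however, searches among all tensors of small SO rank, whatever their CP rank. We therefore ask how large the set

$$
\mathsf S_k:=\{\mathcal T:\operatorname{rank}\mathcal T^\wedge\le k\}
$$

is.

Earlier results concern square slices. For $k=3n-1$ and $n\ge2$, the set $\mathsf S_k$ is a hypersurface [11, 13]. If $\mathcal T=(I,A,B)$, then $\operatorname{rank}\mathcal T^\wedge=2n+\operatorname{rank}[A,B]$. The part of $\mathsf S_k$ with an invertible slice is thus described by commuting pairs for $k=2n$ [9], and by pairs with a commutator of rank at most one for $k=2n+1$ [10]. For larger $k$, an open part is related to the moduli spaces of bundles on the plane studied by Hulek [6]; see [11]. Cartwright, Erman, and Oeding [2] considered the ideals of minors of (1.1) in all formats and studied their generators. To our knowledge, the dimension of the whole set $\mathsf S_k$ has not been determined. We will see that, in a wide range of $k$, its largest components contain no tensor with an invertible slice.

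For $m\le n$ and $0\le k\le 3m$, define

$$
D(m,n,k):=\max_{\substack{x\in\mathbb Z\\ 0\le x\le\min\{m,\,k/2\}}}\Big\{x(m+3n-x)-(3x-k)_+\min\{3n-k,\ 2n-x-1\}\Big\},\tag{1.2}
$$

where $s_+:=\max\{s,0\}$. Our contributions are as follows.

- We prove that $\dim\mathsf S_k=D(m,n,k)$ over $\mathbb R$ and over $\mathbb C$ (Theorem 4.5).
- For $m=n$, we find the three phases of the leading term. For $m=n$ and $k>2n$, we determine exactly when the codimension is the expected one (Corollaries 5.1 and 5.2).
- We locate the threshold for SO rank minimization under generic linear measurements (Theorem 5.3). For generic $3\times n\times n$ tensors of CP rank $1\ll r\ll n$, it is asymptotically $4/3$ times the CP parameter count.

The main difficulty is the upper bound. We regard a tensor, together with the cokernel of its flattening, as a representation of Beilinson's quiver [1], and we stratify by Harder–Narasimhan type. The idea of counting such strata through the vanishing of obstructions comes from Drézet and Le Potier [3] for sheaves and from Reineke [12] for quivers. The new step is to maximize the resulting count over all types.

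Section 2 fixes the notation and recalls stability. Section 3 bounds the dimension of each stratum. The formula (1.2) is proved in section 4, and its consequences are derived in section 5. Section 6 contains some closing remarks.

## 2. Preliminaries.

In this section, we collect the definitions and the standard facts used later.

### 2.1. Notations.

A *tensor of format* $(x,y)$ is a triple $\mathcal T=(T_1,T_2,T_3)$ of linear maps $V_0\to V_1$, where $\dim V_0=x$ and $\dim V_1=y$. Transposing the slices preserves the SO rank, so we take the ambient format to be $(m,n)$ with $m\le n$. The field is $\mathbb C$ unless stated otherwise. Over $\mathbb R$, dimension means semialgebraic dimension. The real dimension of $\mathsf S_k$ is at most its complex dimension.

For $p\in\mathbb C^3$, let $T(p):=\sum_ip_iT_i$. The tensor is *regular* if some $T(p)$ is invertible. It is *concise* if $\bigcap_i\ker T_i=0$ and $\sum_i\operatorname{im}T_i=V_1$. A concise tensor satisfies $x\le 3y$ and $y\le3x$.

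A tensor of format $(m,n)$ is determined by its common kernel, its joint image, and a concise *core* with the same SO rank. If the core has format $(x,y)$, the two subspaces contribute

$$
x(m-x)+y(n-y)\tag{2.1}
$$

parameters.

### 2.2. Stability.

Tensors are representations of the Kronecker quiver with three arrows. A morphism $\mathcal T\to\mathcal T'$ is a pair of linear maps $(\phi_0,\phi_1)$ with $\phi_1T_i=T_i'\phi_0$. Subtensors and quotients are defined accordingly.

The *slope* of a nonzero tensor is $y/x\in[0,\infty]$. A tensor is *semistable* if no nonzero subtensor has a smaller slope. It is *stable* if every nonzero proper subtensor has a larger slope. We use the following facts [7, 12].

- Every tensor has a Harder–Narasimhan (HN) filtration. Its factors are semistable, and their slopes increase strictly from the bottom to the top.
- There is no nonzero morphism from a semistable tensor to a semistable tensor of larger slope.
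- The semistable tensors of a fixed slope form an abelian category of finite length, whose simple objects are the stable tensors. A nonzero morphism between stable tensors of equal slope is an isomorphism. The endomorphisms of a stable tensor are scalars.

A semistable tensor of slope in $(0,\infty)$ is concise. In particular, all HN factors of a concise tensor are concise.

### 2.3. Modules and the Euler form.

A *module* $M$ is a tensor together with three maps $S_i:V_1\to V_2$ such that $S:=[S_1\ S_2\ S_3]$ is onto and

$$
S_iT_j=S_jT_i\quad\text{for all }i,j.\tag{2.2}
$$

Condition (2.2) says that $S\mathcal T^\wedge=0$. The dimension vector of $M$ is $\mathbf v=(x,y,z)$, where $z=\dim V_2$. The words concise, regular, slope, and stable refer to the underlying tensor.

A subtensor $(V_0',V_1')$ defines a submodule with $V_2':=\sum_iS_iV_1'$, and hence a quotient module. Only submodules of this kind are used. The *canonical module* of $\mathcal T$ has $V_2=\operatorname{coker}\mathcal T^\wedge$. Its quotient modules are again canonical.

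For $\mathbf v,\mathbf v'\in\mathbb Z^3$, put

$$
e(\mathbf v):=3x-3y+z,\qquad \rho(\mathbf v):=x-2y+z,
$$

$$
\chi_0(\mathbf v,\mathbf v'):=xx'+yy'-3xy',\qquad \chi(\mathbf v,\mathbf v'):=\chi_0(\mathbf v,\mathbf v')+e(\mathbf v)z'.\tag{2.3}
$$

For the canonical module of a tensor of SO rank $k$, we have

$$
z=3y-k,\qquad e=3x-k\ge0,\qquad \rho=x+y-k.\tag{2.4}
$$

The morphisms $\mathcal T\to\mathcal T'$ are the solutions of $3xy'$ linear equations in $xx'+yy'$ unknowns. Hence $\chi_0(\mathbf v,\mathbf v')\le0$ whenever there is no nonzero morphism. Direct expansion gives

$$
\chi(\mathbf v,\mathbf v)=\rho(\rho+x+y)-(y-x)^2,\qquad \chi(\mathbf v,\mathbf 1)=\chi(\mathbf 1,\mathbf v)=\rho(\mathbf v),\tag{2.5}
$$

where $\mathbf 1=(1,1,1)$.

Finally, let $\mathbf v^*:=(y,x,e(\mathbf v))$. Then $e(\mathbf v^*)=z$, $\rho(\mathbf v^*)=\rho(\mathbf v)$, and $\chi(\mathbf v'^*,\mathbf v^*)=\chi(\mathbf v,\mathbf v')$. The last identity also holds for $\chi_0$.

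## 3. Stratification of concise tensors.

In this section, we divide the concise tensors into finitely many strata and bound their dimensions.

### 3.1. Obstructions.

Let $M=(T,S)$ and $N=(T',S')$ be modules. Define

$$
\operatorname{Ob}(M,N):=\{(R_1,R_2,R_3):\ R_i:V_2\to V_0',\ \ R_iS_j=R_jS_i,\ \ T_i'R_j=T_j'R_i\ \text{ for all }i,j\}.
$$

Consider block upper triangular matrices with diagonal blocks $M,N$ and off-diagonal blocks $\tau_i:V_0'\to V_1$ and $\sigma_i:V_1'\to V_2$. They satisfy (2.2) exactly when $(\tau,\sigma)$ lies in the kernel of

$$
\partial_{M,N}(\tau,\sigma):=\big(S_i\tau_j-S_j\tau_i+\sigma_iT_j'-\sigma_jT_i'\big)_{i<j}.
$$

Under the trace pairing, $\operatorname{Ob}(M,N)$ is the annihilator of the image of $\partial_{M,N}$. Therefore,

$$
\operatorname{Ob}(M,N)=0\ \Longrightarrow\ \dim\ker\partial_{M,N}=\langle\mathbf v,\mathbf v'\rangle-\chi(\mathbf v',\mathbf v),\tag{3.1}
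$$

where $\langle\cdot,\cdot\rangle$ is the standard inner product. The map $\partial_{M,M}$ is also the differential of the equations (2.2) at $M$.

The next lemma plays the role that Serre duality has in [3].

**Lemma 3.1.** *The following statements hold.*

1. *If $M$ or $N$ is filtered by submodules and $\operatorname{Ob}$ vanishes for each factor, then $\operatorname{Ob}(M,N)=0$.*
2. *If $M$ is concise and $0\ne R\in\operatorname{Ob}(M,N)$, then for some $p$ the pair*
$$\big(R(p)S(p)T(p),\ T'(p)R(p)S(p)\big)$$
*is a nonzero morphism $\mathcal T\to\mathcal T'$.*
3. *If $M$ and $N$ are concise and stable of equal slope, and $\operatorname{Ob}(M,N)\ne0$, then both are regular.*

*Proof.* For part 1, it suffices to treat two factors. If $M'\subset M$, then $R$ restricts to an element of $\operatorname{Ob}(M',N)=0$. It therefore descends to an element of $\operatorname{Ob}(M/M',N)=0$. If $N'\subset N$, then $R$ projects to an element of $\operatorname{Ob}(M,N/N')=0$. It therefore lies in $\operatorname{Ob}(M,N')=0$.

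For part 2, the products $R_iS_jT_l$ and $T_h'R_iS_jT_l$ are symmetric in their indices. The second symmetry shows that the pair is a morphism. Since the $T_l$ and the $S_j$ are jointly onto, some $R_iS_jT_l$ is nonzero. By the first symmetry, the cubic $R(p)S(p)T(p)$ is not identically zero.

In part 3, this morphism is an isomorphism. So the formats agree, $T(p)$ is injective, and $T'(p)$ is surjective. Both maps are then invertible. ∎

Let $\pi(\mathbf v):=x$ if $x=y=z$, and let $\pi(\mathbf v):=0$ otherwise.

**Lemma 3.2.** *The modules of dimension vector $\mathbf v$ that are regular or satisfy $\operatorname{Ob}(M,M)=0$ form a set of dimension at most $\langle\mathbf v,\mathbf v\rangle-\chi(\mathbf v,\mathbf v)+\pi(\mathbf v)$.*

*Proof.* If $\operatorname{Ob}(M,M)=0$, then (3.1) bounds the tangent space at $M$.

For regular modules, the claimed bound is $3x^2+\pi(\mathbf v)$. After a change of basis in $\mathbb C^3$, we may assume that $T_1$ is invertible. Put $A=T_2T_1^{-1}$ and $B=T_3T_1^{-1}$. Then (2.2) reads
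$$S_2=S_1A,\qquad S_3=S_1B,\qquad S_1[A,B]=0.$$
In particular, $S_1$ is onto and $z\le x$. The pair $(T_1,S_1)$ has $x^2+xz$ parameters. We fix it.

For a given $A$, the matrices $B$ with $S_1[A,B]=0$ form a space of dimension $x^2-xz+c(A)$. By the trace pairing, $c(A)$ is the dimension of the space of matrices $Z$ that commute with $A$ and vanish on $\ker S_1$. It remains to show that these pairs $(A,Z)$ form a set of dimension at most $x^2+\pi(\mathbf v)$.

The commuting pairs with $Z$ in one conjugacy class form a set of dimension $x^2$. The classes of rank $s$ form finitely many families with at most $s$ parameters each. So the commuting pairs with $\operatorname{rank}Z=s$ have dimension at most $x^2+s$. They map equivariantly onto a Grassmannian by $\ker Z$, and the condition $\ker S_1\subseteq\ker Z$ has codimension $s(x-z)$ there. This leaves dimension at most $x^2+s(1-x+z)$, which is at most $x^2+\pi(\mathbf v)$. ∎

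The following is an analogue of Bogomolov's inequality for stable sheaves.

**Lemma 3.3.** *A concise stable module satisfies $\chi(\mathbf v,\mathbf v)\le1$. A concise semistable module satisfies $2\rho(\mathbf v)\le|y-x|$.*

*Proof.* Let $M$ be stable. If it is regular, then $\chi(\mathbf v,\mathbf v)=z^2-x^2\le0$. Otherwise $\operatorname{Ob}(M,M)=0$ by Lemma 3.1, and the tangent space at $M$ has dimension $\langle\mathbf v,\mathbf v\rangle-\chi(\mathbf v,\mathbf v)$. Since $S$ is onto, the automorphisms of $M$ are scalars. Its orbit under changes of bases thus has dimension $\langle\mathbf v,\mathbf v\rangle-1$. Hence $\chi(\mathbf v,\mathbf v)\le1$.

If $\rho\ge1$, then (2.5) and conciseness give
$$\rho(x+y)\le(y-x)^2\le\tfrac12|y-x|(x+y).$$
This proves the second claim for stable modules. The semistable case follows by summing over the stable factors. ∎

### 3.2. Layers.

A filtration $0=M^0\subset\dots\subset M^l=M$ with nonzero *layers* $E_i=M^i/M^{i-1}$ is *admissible* if:

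- the layers are concise and semistable, and their slopes increase strictly, except that the slope $1$ may be repeated;
- each $E_i$ is regular or satisfies $\operatorname{Ob}(E_i,E_i)=0$;
- $\operatorname{Ob}(M^{i-1},E_i)=0$ for all $i$.

Its *type* is the sequence $(\mathbf v_1,\dots,\mathbf v_l)$ of dimension vectors of the layers. Its *excess* is

$$
X:=\sum_{i<j}\chi(\mathbf v_i,\mathbf v_j)+\sum_i\pi(\mathbf v_i).\tag{3.2}
$$

**Proposition 3.4.** *The canonical module of a concise tensor has an admissible filtration. The concise tensors of format $(x,y)$ and SO rank $k$ that admit a given type form a set of dimension at most*

$$
3xy-(3x-k)(3y-k)+X.
$$

*Proof.* We start from the HN filtration and refine its factor $Q$ of slope $1$ from the top. Choose a minimal $Q'\subseteq Q$ such that $Q/Q'$ is regular or zero. An extension of regular tensors is regular, so $Q'$ has no nonzero regular quotient. If $Q'\neq0$, choose $Q''\subset Q'$ with $Q'/Q''$ stable of slope $1$. This quotient is not regular. Take the nonzero ones among $Q/Q'$ and $Q'/Q''$ as layers, and repeat with $Q''$.

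A nonzero morphism $Q'\to Q/Q'$ would have an image of slope $1$ inside a regular tensor. This image would be a regular quotient of $Q'$, which is impossible. Thus $\operatorname{Ob}(Q',Q/Q')=0$ by Lemma 3.1(2). Parts 1 and 3 of that lemma give $\operatorname{Ob}(Q'',Q'/Q'')=0$, and also $\operatorname{Ob}(E_i,E_i)=0$ for every nonregular layer. Part 2 gives $\operatorname{Ob}(E_i,E_j)=0$ when $E_i$ has a smaller slope than $E_j$. By part 1, the filtration is admissible.

We now count the modules with an admissible filtration of a given type. Let $\mathbf v=\sum_i\mathbf v_i$. The three flags have $\sum_{i<j}\langle\mathbf v_i,\mathbf v_j\rangle$ parameters. The diagonal blocks are counted by Lemma 3.2. If we add one layer at a time, (3.1) shows that the off-diagonal blocks have
$$\sum_{i<j}\big(\langle\mathbf v_i,\mathbf v_j\rangle-\chi(\mathbf v_j,\mathbf v_i)\big)$$
parameters. The total is at most $\langle\mathbf v,\mathbf v\rangle-\chi(\mathbf v,\mathbf v)+X$.

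For each tensor, the choice of a basis of $\operatorname{coker}\mathcal T^\wedge$ accounts for $z^2$ of these parameters. Subtracting them and using (2.3) and (2.4) gives the bound. ∎

## 4. Dimension of the Strassen–Ottaviani model.

In this section, we construct families that attain (1.2), and then show that no stratum is larger.

### 4.1. Lower bound.

**Proposition 4.1.** *The real points of $\mathsf S_k$ form a set of dimension at least $D(m,n,k)$.*

*Proof.* Fix $x$ as in (1.2) and let $e=3x-k$. Consider the real tensors of format $(x,n)$ with zero common kernel and SO rank at most $k$. It suffices to show that they have codimension at most $e_+\min\{3n-k,2n-x-1\}$, since the choice of the common kernel in $\mathbb R^m$ adds $x(m-x)$ parameters. This is clear if $e\le0$. Assume therefore that $0<e\le x$.

*Kernel vectors of rank one.* Choose independent points $[v_1],\dots,[v_e]\in\mathbb P^{x-1}$ and arbitrary points $[p_1],\dots,[p_e]\in\mathbb P^2$. They have $e(x+1)$ parameters. Impose the $2ne$ independent linear conditions
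$$(T_1v_i,T_2v_i,T_3v_i)\in p_i\otimes\mathbb R^n,\qquad i=1,\dots,e.$$
Then each $p_i\otimes v_i$ lies in $\ker\mathcal T^\wedge$, so the SO rank is at most $k$.

The diagonal tensor $\sum_{i\le x}p_i\otimes\mathbf e_i\otimes\mathbf e_i$, with pairwise nonproportional $p_i$, has zero common kernel. It arises from a finite nonempty set of such choices, even over $\mathbb C$. The projection from the incidence variety to the tensors is thus generically finite. Its image has codimension $e(2n-x-1)$.

*General kernel vectors.* It remains to obtain codimension $e(3n-k)$ when this is smaller, that is, when $k\ge x+n+2$. Suppose that a real tensor $\mathcal T$ has zero common kernel and SO rank at most $k$, and that its canonical module satisfies $\operatorname{Ob}(M,M)=0$. The map
$$\mathcal H\mapsto S\mathcal H^\wedge|_{\ker\mathcal T^\wedge}$$
is onto $\operatorname{Hom}(\ker\mathcal T^\wedge,V_2)$, because the annihilator of its image is $\operatorname{Ob}(M,M)$. This map is the differential of the Schur complement of a maximal invertible submatrix of $\mathcal T^\wedge$. Near $\mathcal T$, the rank condition is therefore the preimage of a real determinantal variety under a submersion. It has codimension $e(3n-k)$. We now exhibit such a tensor.

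If $x=n$, take $\mathcal T=(I,A,B)$ with $A=\operatorname{diag}(1,\dots,n)$ and $B$ the all-ones matrix. Its SO rank is $2n+2$, and its endomorphisms are scalars. A nonzero scalar cannot factor through $V_2$, which has dimension $n-2$. So Lemma 3.1(2) gives $\operatorname{Ob}(M,M)=0$.

If $x<n$, then $n<2x$. Let $L_b$ be the module whose three spaces are the binary forms in $\xi,\zeta$ of degrees $b$, $b+1$, and $b+2$, with $T$ and $S$ both given by multiplication by $(\xi,\zeta,0)$. It is canonical, with SO rank $2b+3$. Take a direct sum of $n-x$ such modules, with total format $(x,n)$ and with indices $b\ge0$ differing by at most one. Its SO rank is $x+n$.

Let $R\in\operatorname{Ob}(L_b,L_{b'})$ for two of the summands. The defining relations give
$$R_3=0,\qquad \xi R_2=\zeta R_1,\qquad \xi R_1(\zeta f)=\zeta R_1(\xi f)$$
for all forms $f$ of degree $b+1$. So $R_1$ is multiplication by a homogeneous rational function $g$ of degree $b'-b-2<0$. Both $g\xi^{b+2}$ and $g\zeta^{b+2}$ are polynomials, so $g$ is a polynomial. Hence $g=0$ and $R=0$. ∎

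### 4.2. Bounds on the excess.

Fix the type of an admissible filtration of the canonical module of a concise tensor. We set aside the multiples of $\mathbf 1$ and form two lists from the other vectors.

- The *upper list* consists of the $\mathbf v_i$ of slope at least $1$, in their given order.
- The *lower list* consists of the $\mathbf v_i^*$ for the $\mathbf v_i$ of slope less than $1$, in reverse order.

Introduce the linear forms
$$t:=\frac{y-x}2,\qquad u:=\frac{3x-y}2,\qquad w:=t-\rho.$$
They are nonnegative on both lists, by conciseness and Lemma 3.3. They satisfy

$$
x=t+u,\quad y=3t+u,\quad e=u-w,\quad z=\rho+5t+u.\tag{4.1}
$$

With primes denoting values at $\mathbf v'$, substitution into (2.3) gives

$$
\chi(\mathbf v,\mathbf v')=e\rho'+(5\rho-4t)t'+\rho u'.\tag{4.2}
$$

Let $t_\pm,w_\pm,\rho_\pm,\varepsilon_\pm$ be the sums of $t,w,\rho,e$ over the upper list $(+)$ and the lower list $(-)$. For each list $(\mathbf c_i)$, let $X_\pm:=\sum_{i<j}\chi(\mathbf c_i,\mathbf c_j)$.

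**Lemma 4.2.** *For each sign, $\varepsilon_\pm\ge0$, and there is an integer $\nu_\pm\ge0$ such that*

$$
0\le\rho_\pm+\nu_\pm\le t_\pm,\qquad X_\pm\le(\varepsilon_\pm-5\nu_\pm)(\rho_\pm+\nu_\pm).\tag{4.3}
$$

*Proof.* We may assume that the list is nonempty. For $i<j$, we have $\chi_0(\mathbf c_i,\mathbf c_j)\le0$. For distinct slopes this follows from the absence of morphisms, and for two vectors of slope $1$ it is immediate. We claim that

$$
\chi(\mathbf c_i,\mathbf c_j)\le e(\mathbf c_i)\rho(\mathbf c_j)\qquad(i<j).\tag{4.4}
$$

Write $\mathbf v'=\mathbf c_j$. By linearity and Lemma 3.3, we may replace $\mathbf c_i$ by an integer vector $\mathbf v$ of the same slope with $\chi(\mathbf v,\mathbf v)\le1$ and $w\ge0$. This vector comes from a stable factor of the layer. We still have $\chi_0(\mathbf v,\mathbf v')\le0$. There are three cases.

- If $\rho\le0$, the claim follows from (4.2).
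- If $e\le0$, then $\chi(\mathbf v,\mathbf v')\le ez'\le e\rho'$ by (4.1).
- If $\rho\ge1$ and $e\ge1$, then $t>0$, and the order of the slopes gives $u'\le ut'/t$. Applying (4.2) twice, we obtain
$$\chi(\mathbf v,\mathbf v')-e\rho'\le\frac{t'}t\big((5\rho-4t)t+\rho u\big)=\frac{t'}t\big(\chi(\mathbf v,\mathbf v)-e\rho\big)\le0.$$

This proves (4.4).

Next, whenever two consecutive members of the list have $\chi\le0$, replace them by their sum. This does not decrease $\sum_{i<j}\chi$. By bilinearity, it preserves (4.4) and the inequalities $\chi_0\le0$. We arrive at a list $\mathbf g_1,\dots,\mathbf g_s$ with $\chi(\mathbf g_i,\mathbf g_{i+1})>0$ for all $i<s$.

We check that $e(\mathbf g_i)\ge0$ for all $i$. For the lower list, this follows from $e(\mathbf v^*)=z$. For the upper list and $i<s$, it follows from
$$0<\chi(\mathbf g_i,\mathbf g_{i+1})\le e(\mathbf g_i)z(\mathbf g_{i+1}).$$
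The layers of slope greater than $1$ that occur in $\mathbf g_s$ form a quotient of the canonical module, so their total $e$ is nonnegative by (2.4). Layers of slope $1$ have $e=z\ge0$. Thus $e(\mathbf g_s)\ge0$ as well.

It follows that $\varepsilon_\pm\ge0$. By (4.4), it also follows that $\rho(\mathbf g_i)>0$ for $i\ge2$. Put $\nu_\pm:=\max\{0,-\rho(\mathbf g_1)\}$.

If $\nu_\pm=0$, then $0\le\rho_\pm\le t_\pm$, and (4.4) gives $X_\pm\le\varepsilon_\pm\rho_\pm$.

If $\nu_\pm>0$, let $\mathbf g=\mathbf g_2+\dots+\mathbf g_s$. Then $\rho(\mathbf g)=\rho_\pm+\nu_\pm$ and $0\le\rho(\mathbf g)\le t(\mathbf g)\le t_\pm$. We use (4.2) for the pair $(\mathbf g_1,\mathbf g)$ and (4.4) for the remaining pairs. This gives
$$X_\pm\le e(\mathbf g_1)\rho(\mathbf g)-5\nu_\pm t(\mathbf g)+e(\mathbf g)\rho(\mathbf g)\le(\varepsilon_\pm-5\nu_\pm)\rho(\mathbf g).\qquad∎$$

### 4.3. Upper bound.

For given $m\le n$ and $k$, define

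$$
\begin{aligned}
F(x,y)&:=x(m-x)+y(n-y)+3xy-(3x-k)(3y-k),\\
\Phi(x,y)&:=F(x,y)+(3x-k)\max\{x+y-k+1,\,0\}.
\end{aligned}
$$

By (2.1) and Proposition 3.4, the tensors whose core has a given type form a set of dimension at most $F(x,y)+X$. For $3x\ge k$, the number $\Phi(x,n)$ is the term with index $x$ in (1.2). The next two results compare these quantities.

**Proposition 4.3.** *Consider the type of a concise tensor of SO rank $k$ and format $(x,y)$, where $x\le m$ and $x\le y\le n$. There are integers $x',y'$ with*

$$
k/3\le x'\le m,\qquad x'\le y'\le n,\qquad 3x'+y'\le2k\tag{4.5}
$$

*such that $F(x,y)+X\le\Phi(x',y')$.*

*Proof.* Put
$$\pi:=\sum_i\pi(\mathbf v_i),\quad \varepsilon:=\varepsilon_++\varepsilon_-+\pi,\quad w:=w_++w_-,\quad \rho:=\rho_++\rho_-=x+y-k.$$
By (4.1),

$$
x=t_++3t_-+\varepsilon+w,\quad y=3t_++t_-+\varepsilon+w,\quad k=3t_++3t_-+2\varepsilon+3w.\tag{4.6}
$$

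In particular, $t_+\ge t_-$. The multiples of $\mathbf 1$ contribute $\pi(\rho+1)$ to (3.2), by (2.5). Expanding the terms between the two lists with (2.3) and (4.1), we get

$$
\begin{aligned}
X={}&X_++X_-+\pi(\rho+1)+\varepsilon_+\rho_-+\varepsilon_-\rho_+\\
&+15t_+t_--5t_-w_+-5t_+w_--w_+w_-.
\end{aligned}\tag{4.7}
$$

*Step 1: choice of parameters.* Let $h_\pm:=\varepsilon_\pm$ if $\nu_\pm>0$, and let $h_\pm:=0$ otherwise. Put
$$\eta_\pm:=\max\{h_\pm-5\nu_\pm,0\},\qquad\alpha_\pm:=\lceil\eta_\pm/3\rceil,$$
$$h:=h_++h_-,\qquad\alpha:=\alpha_++\alpha_-,\qquad q:=\varepsilon-h\ge\pi.$$
By (4.3), we have $\nu_\pm\le w_\pm\le t_\pm+\nu_\pm$. If $\alpha_\pm>0$, then $1\le\nu_\pm\le h_\pm/5$ and $3\alpha_\pm\le\eta_\pm+2\le h_\pm$. Consequently,

$$
h_\pm-5w_\pm\le\eta_\pm\le3\alpha_\pm\le h_\pm,\qquad\text{and}\qquad w_\pm\le t_++h/5\ \text{ if }\alpha_\pm>0.\tag{4.8}
$$

Whether or not $\nu_\pm$ vanishes, Lemma 4.2 gives
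$$X_\pm+\varepsilon_\pm\rho_\mp\le(\varepsilon_\pm-h_\pm)\rho+\eta_\pm t_\pm+h_\pm\rho_\mp.$$
Let $Y:=X-q(\rho+1)$. Inserting this into (4.7) yields

$$
\begin{aligned}
Y\le{}&15t_+t_-+t_-(h_+-5w_+)+t_+(h_--5w_-)\\
&+\eta_+t_++\eta_-t_--h_+w_--h_-w_+.
\end{aligned}\tag{4.9}
$$

*Step 2: two estimates for $Y$.* Let $a:=2t_-+\alpha$, which is a nonnegative integer. From (4.8) and (4.9),

$$
Y\le15t_+t_-+3\alpha(t_++t_-)\le4a(2t_++\alpha).\tag{4.10}
$$

We also claim that

$$
Y\le a(8t_++h-2w-\alpha).\tag{4.11}
$$

Indeed, $t_+(h_--5w_-)\le t_-(h_--5w_-)+(t_+-t_-)\eta_-$. So (4.9) gives
$$Y\le15t_+t_-+t_-(h-5w)+3\alpha t_+-h_+w_--h_-w_+.$$
The right-hand side of (4.11) exceeds this bound by
$$t_-(t_++h+w)+\alpha(5t_+-2t_-+h-\alpha-2w)+h_+w_-+h_-w_+.$$
Since $h_\pm\ge2\alpha_\pm$, this difference is at least
$$\sum_\pm\alpha_\pm\,(5t_+-2t_-+h-\alpha-2w_\pm).$$
If $\alpha_\pm>0$, then (4.8) shows that the corresponding bracket is at least $3t_+-2t_-+4h/15\ge0$. This proves (4.11).

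*Step 3: the new format.* Put
$$b:=\min\{a,n-y\},\qquad x':=x-a,\qquad y':=y+b.$$
By (4.6) and (4.8),
$$3x'-k=\varepsilon-3\alpha\ge q\ge0,\qquad 3x'+y'\le3x+y-4t_-\le2k.$$
So (4.5) holds, and $\Phi(x',y')\ge F(x',y')+q(\rho-a+b+1)$. Expansion gives
$$F(x',y')-F(x,y)=a(2x+6y-3k)-b(6x+2y-3k)-a^2-b^2+6ab+bn-am.$$
Since $m\le n$, and either $b=a$ or $n=y+b$, we have $bn-am\ge-(a-b)(y+b)$. Let
$$P:=2x+5y-3k=8t_++2t_-+\varepsilon-2w.$$
We obtain
$$\Phi(x',y')-F(x,y)-q(\rho+1)\ge a(P-a-q)+b\big(5a+4(y-x)-P+q\big).$$

The right-hand side is affine in $b$. At $b=0$ it equals the bound in (4.11), and at $b=a$ it equals the last bound in (4.10). Since $0\le b\le a$, it is at least $Y$. This is the assertion. ∎

**Lemma 4.4.** *If integers $x,y$ satisfy the conditions (4.5), then $\Phi(x,y)\le D(m,n,k)$.*

*Proof.* The conditions imply $2x\le k$, so $\Phi(x,n)\le D(m,n,k)$. Moreover,

$$
F(x,n)-F(x,y)=(n-y)(3k-6x-y).\tag{4.12}
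$$

If $x+y\ge k$, it follows that $\Phi(x,n)-\Phi(x,y)=(n-y)(2k-3x-y)\ge0$.

Suppose that $x+y<k$, so that $\Phi(x,y)=F(x,y)$. As long as $y<n$ and $e:=3x-k\ge3$, replace $(x,y)$ by $(x-1,y+1)$. This preserves $x+y$ and (4.5), and it increases $F$ by $4(y-x)+4+n-m$. If we reach $y=n$, we are done.

Otherwise we reach $e\le2$. Then $x\le y\le k-x-1=2x-e-1$, so $x\ge e+1$. Hence
$$3k-6x-y\ge x-2e+1\ge2-e\ge0.$$
By (4.12), $F(x,y)\le F(x,n)\le\Phi(x,n)$. ∎

**Theorem 4.5.** *Let $1\le m\le n$ and $0\le k\le3m$. Over $\mathbb R$ and over $\mathbb C$, the $3\times m\times n$ tensors of SO rank at most $k$ form a set of dimension $D(m,n,k)$.*

*Proof.* By Proposition 4.1, only the complex upper bound remains. The nonzero tensors in $\mathsf S_k$ fall into finitely many sets according to their SO rank $k_0\le k$ and the format $(x,y)$ of their core. If $x>y$, transposing the core gives the format $(y,x)$. This format still fits in $(m,n)$, and the number (2.1) does not decrease. So we may assume $x\le y$.

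There are finitely many types for each format. By Propositions 3.4 and 4.3 and Lemma 4.4, each contributes dimension at most $D(m,n,k_0)$. Finally, (1.2) is nondecreasing in $k$. ∎

## 5. Consequences for tensor recovery.

In this section, we evaluate (1.2) for square slices and apply it to rank minimization.

### 5.1. Square slices.

**Corollary 5.1.** *Uniformly in $0\le k\le 3n$, we have $D(n,n,k)=\delta(k/n)\,n^2+O(n)$, where*

$$
\delta(\kappa)=\begin{cases}
\frac43\kappa-\frac19\kappa^2,&0\le\kappa\le\frac{15}7,\\[3pt]
3-(3-\kappa)^2+\frac14(7-3\kappa)^2,&\frac{15}7\le\kappa\le\frac73,\\[3pt]
3-(3-\kappa)^2,&\frac73\le\kappa\le3.
\end{cases}
$$

*Proof.* Put $k=\kappa n$ and $x=sn$. The terms of (1.2) increase for $x\le k/3$. So, up to $O(1/n)$, the ratio $D/n^2$ is the maximum of the two functions
$$f_1(s)=s(4-s)-(3s-\kappa)(3-\kappa),\qquad f_2(s)=s(4-s)-(3s-\kappa)(2-s)$$
over $\kappa/3\le s\le\min\{1,\kappa/2\}$.

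If $\kappa\ge2$, then $f_2\le f_1$. If $\kappa\le2$, we use that $f_2$ is convex and that $f_2(\kappa/2)=\kappa\le f_2(\kappa/3)=f_1(\kappa/3)$. In both cases, only $f_1$ matters. It is concave, with vertex $(3\kappa-5)/2$. The vertex equals $\kappa/3$ at $\kappa=15/7$ and equals $1$ at $\kappa=7/3$. Substitution gives the three expressions. ∎

In the first phase, the leading term is attained by the tensors with an ordinary mode unfolding of rank at most $k/3$. In the third phase, it is attained by regular tensors. In the second phase, it is attained by tensors that have a rank-deficient unfolding together with further kernel vectors of (1.1).

The second transition can be located exactly.

**Corollary 5.2.** *Let $m=n$ and $2n<k\le3n$. Then $\mathsf S_k$ has codimension $(3n-k)^2$ if and only if $3k\ge7n-1$. In that case, the minors of order $k+1$ of (1.1) define a Cohen–Macaulay scheme. Otherwise, no complex component of maximal dimension contains a regular tensor.*

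*Proof.* Let $d=3n-k\le n-1$ and $x=n-a$. The corresponding term of (1.2) is
$$3n^2-d^2+a(3d-2n-a)\ \text{ if }3a\le d,\qquad 3n^2-a(2n+a)\ \text{ if }3a>d.$$
Suppose that $3d\le2n+1$. The first expression is largest at $a=0$. The second is no larger, since $a(2n+a)\ge3ad\ge d^2$. If instead $3d\ge2n+2$, then $d\ge4$, and $a=1$ gives more than $3n^2-d^2$.

In a polynomial ring, an ideal of minors with the generic codimension has a Cohen–Macaulay quotient [5]. This gives the second assertion. For the last one, Lemma 3.2 shows that the regular tensors in $\mathsf S_k$ have codimension at least $\min\{d^2,n^2-n\}=d^2$. Regularity is an open condition, so the assertion follows. ∎

### 5.2. Number of measurements.

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\mathcal L$ be a linear map from the tensor space to $\mathbb K^K$. The surrogate models of [4], without regularization, are relaxations of problems of the form

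$$
\min\ \operatorname{rank}\mathcal X^\wedge\quad\text{s.t.}\quad\mathcal L(\mathcal X)=\mathcal L(\mathcal T).\tag{5.1}
$$

Standard dimension arguments turn Theorem 4.5 into a threshold for (5.1).

**Theorem 5.3.** *Let $\mathcal T$ be a $3\times m\times n$ tensor of SO rank $k$, where $m\le n$, and let $D=D(m,n,k)$.*

1. *If $K>D$, then $\mathcal T$ is the unique solution of (5.1) for almost every $\mathcal L$.*
2. *If $K<D$, then (5.1) has infinitely many feasible points of SO rank at most $k$. This holds for almost every $\mathcal L$ when $\mathbb K=\mathbb C$, and for a nonempty open set of $\mathcal L$ when $\mathbb K=\mathbb R$.*

*Proof.* The pairs $(\mathcal X,\mathcal L)$ with $\mathcal X\in\mathsf S_k\setminus\{\mathcal T\}$ and $\mathcal L(\mathcal X-\mathcal T)=0$ form a set of dimension at most $D+3mnK-K$. If $K>D$, its projection to the space of maps has measure zero. This proves part 1.

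Let $K<D$ and $\mathbb K=\mathbb C$. A generic $\mathcal L$ extends to a linear map to $\mathbb C^D$ whose kernel meets the cone $\mathsf S_k$ only at the origin. This extension is finite and surjective on $\mathsf S_k$. Hence every fiber of $\mathcal L$ on $\mathsf S_k$ is infinite.

Let $K<D$ and $\mathbb K=\mathbb R$. Choose a point $\mathcal X\ne\mathcal T$ on a $D$-dimensional manifold contained in $\mathsf S_k$. Since $K\le D-1$, some $\mathcal L$ annihilates $\mathcal X-\mathcal T$ and maps the tangent space at $\mathcal X$ onto $\mathbb R^K$. By the implicit function theorem, every nearby map has a $(D-K)$-dimensional family of feasible points in $\mathsf S_k$. ∎

A generic $3\times n\times n$ tensor of CP rank $r\le n$ is diagonal in suitable bases, so it has SO rank $2r$. By Corollary 5.1, its threshold is

$$
D(n,n,2r)=\tfrac83rn-\tfrac49r^2+O(n).
$$

The proof of part 1 shows that CP rank minimization needs at most $r(2n+1)+1$ generic measurements. To leading order, the SO model is larger than the Tucker model for $r<6n/13$, and smaller for $6n/13<r\le n$. Table 1 gives exact values for the image size used in [4].

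**Table 1.** *Parameter counts for $n=256$. The tensor space has dimension $196608$.*

| $r$ | CP count $r(2n+1)$ | SO rank at most $2r$ | Tucker rank at most $(3,r,r)$ |
|---:|---:|---:|---:|
| 30 | 15390 | 20080 | 16260 |
| 120 | 61560 | 75520 | 75840 |
| 240 | 123120 | 138240 | 180480 |
| 288 | 147744 | 160768 | 196608 |
| 330 | 169290 | 184944 | 196608 |

## 6. Conclusions.

We have determined the dimension of the set of three-slice tensors of bounded Strassen–Ottaviani rank, in every format and for every rank. For square slices and $1\ll r\ll n$, the model of SO rank $2r$ has about one third more parameters than the CP model that it represents. For $k>2n$, it has the codimension of a generic determinantal variety exactly when $3k\ge7n-1$.

Theorem 5.3 concerns rank minimization under generic linear measurements. It does not give the threshold for randomly sampled entries or for surrogates of the rank. We also leave open the classification of all irreducible components of $\mathsf S_k$ and the case of more than three slices.
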